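# Information Leakage Envelopes of Interactive Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The envelope of pointwise maximal leakage (PML) bounds a true failure probability and survives post-processing, but it can grow linearly under composition. We show that every interactive mechanism satisfying $(\varepsilon,\delta)$-differential privacy with small enough $\delta$ can be modified online, by a negligible amount in total variation, so that it has a guarantee of this kind. We also determine the exact cost. For a database of $n$ records, the PML of all records can be held at level $2\varepsilon$ if $\delta=o(1/n)$. The two-sided privacy loss against all neighboring databases at once can be held at level $3\varepsilon$ if $\delta=o(1/n^2)$. Neither factor can be reduced, however small $\delta>0$ is, and no finite level is attainable when the condition on $\delta$ fails. For groups of $k$ records, the levels are $2k\varepsilon$ and $3k\varepsilon$ and the thresholds are $n^{-k}$ and $n^{-2k}$. The bounds do not depend on the number of rounds or on any alphabet size. Under Rényi accounting, the modification for PML is a simple rejection sampler, which gives an advanced composition theorem for the PML envelope.

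## I. Introduction

*Differential privacy* (DP) [1] controls the *privacy loss*
$$L_{x,x'}(Y)=\log\frac{P_{Y\mid X=x}(Y)}{P_{Y\mid X=x'}(Y)}$$
between databases $x$ and $x'$ that differ in one record. Its relaxation, *approximate DP* (ADP) or $(\varepsilon,\delta)$-DP [2], permits Gaussian noise. It also lets the privacy cost of $T$ adaptive queries grow like $\sqrt T$ [3].

The parameter $\delta$ is commonly described as the probability that privacy fails. A user who hears this may reasonably expect two things:

(i) outside a single unlikely event, the bound $\varepsilon$ holds for every individual and for every value that their record could have taken, and

(ii) this remains true whatever is later computed from the output.

Property (i) is *probabilistic DP* in its original form [4], [5, Def. 3]. ADP does not imply it: Götz et al. [5] gave mechanisms with arbitrarily small $\delta$ that violate it with probability one. Moreover, a bound on the failure probability need not survive post-processing [6].

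Saeidian, Pinzón, and Palamidessi [7] recently obtained both properties in the framework of *pointwise maximal leakage* (PML) [8]. They maximize the failure probability over all post-processings, and call the resulting leakage threshold the *PML envelope*. Their composition bound adds up the maximal leakages of the individual rounds, and they leave stronger adaptive composition results open. If mechanisms are run unchanged, linear growth is unavoidable (Example 1). It may therefore seem that a true failure probability is incompatible with the features that make ADP useful.

In this paper, we ask whether the conflict persists when the curator may change the mechanism on an event of negligible probability. We call such a change a *repair*. A repair preserves every high-probability accuracy guarantee. It must be carried out online, without knowledge of future queries.

### A. Contributions

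We study two failure probabilities, both closed under post-processing. The first concerns the PML of all records under all product priors. The second concerns $|L_{x,x'}|$ for all neighbors $x'$ at once, and so expresses (i) and (ii) literally. Our main result (Theorem 1) gives the optimal level to which every interactive $(\varepsilon,\delta)$-DP mechanism on $n$ records can be repaired.

| Guarantee | Condition | Optimal level if it holds | Otherwise |
|---|---|---|---|
| PML of all records | $\delta=o(1/n)$ | $2\varepsilon$ | $\infty$ |
| Two-sided loss, all neighbors | $\delta=o(1/n^2)$ | $3\varepsilon$ | $\infty$ |

The theorem also covers groups of any fixed size. The upper bounds are non-asymptotic (Theorem 2). Two rounds suffice to force the factors 2 and 3 (Theorem 3), and one round suffices to force the thresholds (Theorem 4). In particular, the customary requirement $\delta\ll1/n$ is the right one for PML, but is too weak for (i) and (ii).

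The factor 3 arises from the combination of interaction and closure under post-processing. If either is dropped, a factor of 2 suffices (Proposition 1).

Finally, we make the repairs explicit for mechanisms accounted with Rényi DP. This yields advanced composition for the PML envelope, including for Gaussian noise in any dimension (Theorem 5).

## II. Background

### A. Notation

All alphabets are finite and logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Inequalities between functions are pointwise.

A database is an element of $\mathcal X=\mathcal U^n$, and $d$ is the Hamming distance. Throughout, we fix a group size $k\le n$, where $k=1$ corresponds to individuals. Let $\mathcal S$ be the family of $k$-element subsets of $[n]$, and put
$$N=\binom nk,\qquad \mathcal N(x)=\{x':d(x,x')\le k\}.$$
For $S\subseteq[n]$, the database $x^S$ is obtained from $x$ by overwriting the records in $S$ with a fixed element of $\mathcal U$. If $x'\in\mathcal N(x)$, then $(x')^S=x^S$ for some $S\in\mathcal S$.

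### B. Differential Privacy

An *interactive mechanism* $M$ runs for a finite number of rounds. In each round it receives a query $q$ and returns an answer $y$. A *history* $h$ lists the queries and answers so far. The empty history is $\varnothing$, the extension of $h$ by one round is $hqy$, and a history of full length is a *transcript*.

Let $M_x(h)$ be the probability that $M$, run on $x$, gives the answers in $h$ when asked the queries in $h$. Then $M_x(\varnothing)=1$ and
$$\sum_y M_x(hqy)=M_x(h)\quad\text{for all } h,q. \tag{1}$$
Conversely, any nonnegative functions with these two properties define a mechanism.

An *analyst* chooses each query as a function of the history. Fixing an analyst turns $M$ into a channel, which assigns probability $M_x(h)$ to each transcript compatible with that analyst. The *mass* of a function is its sum over these transcripts.

**Definition 1 (Approximate DP).** The mechanism $M$ satisfies $(\varepsilon,\delta)$-DP if $M_x(\mathcal E)\le e^\varepsilon M_{x'}(\mathcal E)+\delta$ for every analyst, every set $\mathcal E$ of compatible transcripts, and all $x,x'$ with $d(x,x')=1$.

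Iterating this inequality shows that, for $x'\in\mathcal N(x)$,
$$M_x(\mathcal E)\le K M_{x'}(\mathcal E)+\delta_k,\qquad K=e^{k\varepsilon},\quad \delta_k=ke^{(k-1)\varepsilon}\delta. \tag{2}$$

### C. Pointwise Maximal Leakage

The PML from a secret $X$ to an outcome $y$ is [8]
$$\ell(X\to y)=\log\max_x\frac{P_{Y\mid X=x}(y)}{P_Y(y)}.$$
The closed failure probability and the PML envelope are [7]
$$\delta_c(\varepsilon)=\sup_{Z:X-Y-Z}\mathbb P\{\ell(X\to Z)>\varepsilon\},\qquad \varepsilon_c(\eta)=\inf\{\varepsilon>0:\delta_c(\varepsilon)\le\eta\}.$$
Pure $\varepsilon$-DP is equivalent to a PML bound of $\varepsilon$ on every record under every product prior [9]. The next example shows that ADP and the envelope are not related in this way.

**Example 1.** Let a single record be uniform on $\{0,1\}^T$. In round $i$, release its $i$th bit by randomized response with parameter $\varepsilon_0$. Every transcript has PML
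$$T\log\frac{2e^{\varepsilon_0}}{1+e^{\varepsilon_0}},$$
so the envelope is at least this large for all $\eta<1$. For $\varepsilon_0=T^{-2/3}$, this is of order $T^{1/3}$. By advanced composition [3], the same mechanism satisfies $(o(1),\delta)$-DP for any polynomially small $\delta$.

## III. Closed Failure Probabilities and Repairs

For a channel $P_{Y\mid X}$ on databases, define
$$\delta_c^{\mathrm{PML}}(\varepsilon)=\sup_{P_X}\ \sup_{Z}\ \mathbb P\Big\{\max_{S\in\mathcal S}\ell(X_S\to Z)>\varepsilon\Big\},$$
$$\delta_c^{\mathrm{DP}}(\varepsilon)=\max_x\ \sup_{Z}\ P_{Z\mid X=x}\Big\{\max_{x'\in\mathcal N(x)}|L_{x,x'}(Z)|>\varepsilon\Big\}.$$
Here $X_S$ denotes the records in $S$, and $P_X$ ranges over product priors with full support. The variable $Z$ ranges over randomized functions of $Y$, and $L_{x,x'}(Z)$ is computed from $P_{Z\mid X}$. For an interactive mechanism, we also maximize over analysts.

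**Definition 2 (Repair).** Let $W$ be an interactive mechanism with the same rounds and queries as $M$, and possibly additional answers. We call $W$ an *$(\varepsilon',\eta)$-PML repair* of $M$ if

(i) for every database and analyst, the transcripts of $W$ and $M$ are within total variation distance $\eta$, and

(ii) $W$ satisfies $\delta_c^{\mathrm{PML}}(\varepsilon')\le\eta$.

An *$(\varepsilon',\eta)$-DP repair* is defined in the same way, with $\delta_c^{\mathrm{DP}}$ in (ii).

After a PML repair, each $X_S$ has envelope $\varepsilon_c(\eta)\le\varepsilon'$ under every product prior. We first give a sufficient condition for (ii).

**Lemma 1.** Let $P_x=P_{Y\mid X=x}$, $s\ge1$, and $\gamma\in(0,1]$. For each $x$, let $\nu_x\ge0$ have mass at most $\xi$.

(i) If $P_{x'}\le s(P_x+\nu_x)$ for all $x$ and $x'\in\mathcal N(x)$, then $\delta_c^{\mathrm{PML}}(\log s+\gamma)\le\xi/\gamma$.

(ii) If, in addition, $P_x-\nu_x\le sP_{x'}$ for all such pairs, then $\delta_c^{\mathrm{DP}}(\log s+\gamma)\le2\xi/\gamma$.

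*Proof.* The hypotheses are preserved when one kernel is applied to all the $P_x$ and $\nu_x$. It therefore suffices to treat $Z=Y$.

(i) Let $\bar\nu=\mathbb E[\nu_X]$. Given $S$ and a value $a$ of $X_S$, let $X'$ be $X$ with $X_S$ replaced by $a$. By independence,
$$P_{Y\mid X_S=a}=\mathbb E[P_{X'}]\le s(P_Y+\bar\nu).$$
Hence every failing outcome has $\bar\nu(y)>\gamma P_Y(y)$. Such outcomes have total probability at most $\xi/\gamma$.

(ii) Suppose $P_x(y)>0$ and $\nu_x(y)\le\frac\gamma2P_x(y)$. Then $P_{x'}(y)/P_x(y)$ lies between $(1-\gamma/2)/s\ge e^{-\gamma}/s$ and $se^\gamma$ for all $x'\in\mathcal N(x)$. The remaining outcomes have probability at most $2\xi/\gamma$. ∎

The hypotheses are also preserved under averaging. Our upper bounds therefore extend to randomized analysts, even when their coins are appended to the transcript.

The next lemma is a necessary condition. It says that a repair withstands an adversary who chooses the alternative database after seeing the transcript.

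**Lemma 2.** Let $W$ be an $(\varepsilon',\eta)$-repair of $M$ of either type, with $\eta<1$, and put $s=e^{\varepsilon'}$. Fix a database $x$, an analyst, a set $\mathcal E$ of compatible transcripts, and a database $x_h\in\mathcal N(x)$ for each $h\in\mathcal E$. Then
$$\sum_{h\in\mathcal E}W_{x_h}(h)\le s\big(M_x(\mathcal E)+2\eta\big). \tag{3}$$
If $W$ is a DP repair, then also
$$\sum_{h\in\mathcal E}W_{x_h}(h)\ge s^{-1}\big(M_x(\mathcal E)-2\eta\big). \tag{4}$$

*Proof.* We have $|W_x(\mathcal E)-M_x(\mathcal E)|\le\eta$. For a DP repair, $W_{x_h}(h)\ge W_x(h)/s$ outside a set of $W_x$-probability at most $\eta$. This proves (4).

For (3), let $\mathcal B=\{h\in\mathcal E:W_{x_h}(h)>sW_x(h)\}$. It suffices to show that $\sum_{h\in\mathcal B}W_{x_h}(h)\le s\eta$. Suppose otherwise. Then there are numbers $a_h$ with
$$W_x(h)\le a_h<W_{x_h}(h)/s,\qquad \eta<\sum_{h\in\mathcal B}a_h\le1 .$$
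Define $Z$ as follows. Transcripts in $\mathcal B$ are kept. Any other transcript is sent to $h\in\mathcal B$ with probability $(a_h-W_x(h))/(1-W_x(\mathcal B))$, where $0/0=0$, and to a dummy symbol otherwise.

The symbol $h$ now has probability $a_h$ under $x$, and probability greater than $sa_h$ under $x_h$. Thus $\delta_c^{\mathrm{DP}}(\varepsilon')>\eta$.

Next, let the product prior tend to the point mass at $x$, and let $S\in\mathcal S$ contain the positions where $x_h$ and $x$ differ. Then $P_Z(h)\to a_h$ and $P_{Z\mid X_S=(x_h)_S}(h)\to P_{Z\mid X=x_h}(h)$. Thus $\delta_c^{\mathrm{PML}}(\varepsilon')>\eta$ as well, and we have a contradiction for either type of repair. ∎

Taking $x_h$ constant in (3) shows that a mechanism with an $(\varepsilon',\eta)$-repair satisfies $(\varepsilon',(2e^{\varepsilon'}+1)\eta)$-DP. So only ADP mechanisms can be repaired.

## IV. The Cost of a Repair

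Fix $k$, $\varepsilon>0$, and a sequence $\delta_n>0$. Call $\varepsilon'$ *attainable* if there is a sequence $\eta_n\to0$ such that every interactive $(\varepsilon,\delta_n)$-DP mechanism on $n$ records has an $(\varepsilon',\eta_n)$-repair. The alphabets and the number of rounds are unrestricted. Let $\varepsilon^*_{\mathrm{PML}}$ and $\varepsilon^*_{\mathrm{DP}}$ be the infima of the attainable levels for the two types of repair.

**Theorem 1.** We have
$$\varepsilon^*_{\mathrm{PML}}=\begin{cases}2k\varepsilon&\text{if } n^k\delta_n\to0,\\ \infty&\text{otherwise,}\end{cases}\qquad\quad \varepsilon^*_{\mathrm{DP}}=\begin{cases}3k\varepsilon&\text{if } n^{2k}\delta_n\to0,\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* Since $N\le n^k$, Theorem 2 below gives the finite upper bounds. Theorem 3 gives the matching lower bounds. If $n^m\delta_n\not\to0$, where $m=k$ or $m=2k$, apply Theorem 4 along a subsequence on which $n^m\delta_n$ is bounded away from zero. ∎

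### A. Upper Bounding the Cost

Call a real function on histories a *flow* if it satisfies (1). Call it a *superflow* if (1) holds with "$\le$", and a *subflow* if (1) holds with "$\ge$". A minimum of superflows is a superflow, and a maximum of subflows is a subflow.

We use the following consequence of the definition. Consider a set of histories compatible with one analyst, none of which is a prefix of another. The sum of a nonnegative superflow over this set is at most its value at $\varnothing$.

**Theorem 2.** Let $M$ be an interactive $(\varepsilon,\delta)$-DP mechanism, and let $\gamma\in(0,1]$. Then $M$ has

(i) a $\big(2k\varepsilon+\gamma,\ 4N\delta_k/\gamma\big)$-PML repair, and

(ii) a $\big(3k\varepsilon+\gamma,\ 160KN^2\delta_k/\gamma^2\big)$-DP repair.

Neither repair uses additional answers.

*Proof.* For $x'\in\mathcal N(x)$, set $E_{x,x'}=(M_x-KM_{x'})_+$ on transcripts. Extend it to shorter histories by $E_{x,x'}(h)=\max_q\sum_yE_{x,x'}(hqy)$. This is a nonnegative superflow, and
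$$M_x\le KM_{x'}+E_{x,x'},\qquad E_{x,x'}(\varnothing)\le\delta_k. \tag{5}$$
The first inequality follows by backward induction. The second is (2), applied to the analyst who always picks a maximizing query. The rest of the proof applies to any nonnegative superflows satisfying (5). Put $\zeta=N\delta_k$.

(i) We may assume $\zeta\le\gamma/4$, since otherwise $W=M$ works. Define
$$V_x=\Big(M_x-\sum_{S\in\mathcal S}E_{x,x^S}\Big)_+ . \tag{6}$$
This is a subflow with $V_x(\varnothing)\ge1-\zeta$. It satisfies $V_x\le M_x$, and $V_x\le KM_{x^S}$ for all $S\in\mathcal S$.

After history $h$ and query $q$, let $W$ answer $y$ with probability proportional to $V_x(hqy)$. Since $\sum_yV_x(hqy)\ge V_x(h)$, induction shows that this rule is well defined at every reachable history and that
$$(1-\zeta)W_x\le V_x. \tag{7}$$
In particular, $(1-\zeta)W_x\le M_x$, so the total variation distance is at most $\zeta$.

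Let $x'\in\mathcal N(x)$, and choose $S\in\mathcal S$ with $(x')^S=x^S$. Then
$$(1-\zeta)W_{x'}\le KM_{x^S}\le K^2(M_x+E_{x^S,x})\le K^2(W_x+\nu_x),$$
where $\nu_x=(M_x-W_x)_++\sum_{R\in\mathcal S}E_{x^R,x}$ has mass at most $2\zeta$. As $-\log(1-\zeta)\le\gamma/2$, Lemma 1(i) with slack $\gamma/2$ proves the claim.

(ii) Put $\theta=\gamma/5$ and $\kappa=(1+\theta)/(1-\theta)\le e^{\gamma/2}$. We may assume $2\zeta\le\theta$, since otherwise the claimed bound exceeds one.

**References.** For each database $v$, define
$$D_v=\sum_{R\in\mathcal S}\big(E_{v,v^R}+E_{v^R,v}\big),\qquad A_v=M_v-D_v,\qquad B_v=M_v+D_v.$$
Then $D_v(\varnothing)\le2\zeta$, the function $A_v$ is a subflow, and $B_v$ is a nonnegative superflow.

The *references* of $x$ are the databases in $\mathcal R(x)=\{x^S:S\in\mathcal S\cup\{\emptyset\}\}$, which include $x$ itself. For $S,R\in\mathcal S\cup\{\emptyset\}$, (5) gives $A_{x^S}\le KM_{x^{S\cup R}}\le K^2B_{x^R}$. Hence
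$$A_v\le K^2B_w\quad\text{for all } v,w\in\mathcal R(x). \tag{8}$$

Say that $v$ is *trusted* at $h$ if $D_v\le\theta M_v$ at every prefix of $h$, including $h$. In that case, $B_v(h)\le\kappa A_v(h)$. Let $U_v$ equal $M_v$ on the transcripts where $v$ is not trusted, and zero on the others. Summing $M_v\le D_v/\theta$ over the histories at which trust is first lost shows that $U_v$ has mass at most $2\zeta/\theta$ for every analyst.

**Construction.** Define a ceiling and a floor by
$$C_x=\kappa\max_{v\in\mathcal R(x)}(A_v)_+,\qquad F_x=\begin{cases}B_x&\text{if } x\text{ is trusted},\\ \min_{v\in\mathcal R(x)}B_v&\text{if } x\text{ is not trusted but some reference is},\\ 0&\text{if no reference is trusted.}\end{cases}$$
The ceiling is a subflow. The three expressions for the floor are superflows listed in decreasing order. Lost trust is never regained, so along a history we only move down this list. The floor is therefore a superflow.

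We also have $F_x\le C_x$. In the first two cases, there is a trusted reference $v$ with $F_x\le B_v\le\kappa A_v$, and the third case is trivial.

Put $\tau=1+2\zeta\le\kappa$. Because $2\zeta\le\theta$,
$$F_x(\varnothing)\le\tau\le\kappa(1-2\zeta)\le C_x(\varnothing).$$
We now build a flow $G_x$ between the floor and the ceiling, starting from $G_x(\varnothing)=\tau$. If $F_x(h)\le G_x(h)\le C_x(h)$, then every query $q$ satisfies
$$\sum_yF_x(hqy)\le G_x(h)\le\sum_yC_x(hqy).$$
So some convex combination of the vectors $F_x(hq\,\cdot)$ and $C_x(hq\,\cdot)$ sums to $G_x(h)$. Take it as $G_x(hq\,\cdot)$. The repair is $W_x=G_x/\tau$.

**Distance.** Where $x$ is trusted, $W_x\ge M_x/\tau$. Hence $(M_x-W_x)_+\le2\zeta M_x+U_x$ on transcripts. The total variation distance is thus at most $2\zeta+2\zeta/\theta\le12\zeta/\gamma$.

**Failure probability.** Let $x'\in\mathcal N(x)$, and choose $S\in\mathcal S$ with $w=x^S=(x')^S$. Then $w\in\mathcal R(x')$. Applying (8) to $x'$ and then using (5), we get
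$$W_{x'}\le C_{x'}\le\kappa K^2B_w\le\kappa K^3(M_x+D_x+D_w).$$
Where $w$ is trusted, (8) gives $K^2F_{x'}\ge A_w$. Elsewhere, $A_w-U_w\le0$. So on all transcripts,
$$\kappa K^3W_{x'}\ge K(A_w-U_w)\ge M_x-D_x-K(D_w+U_w).$$
Both hypotheses of Lemma 1 therefore hold with $s=\kappa K^3$ and
$$\nu_x=|M_x-W_x|+D_x+K\sum_{S\in\mathcal S}\big(D_{x^S}+U_{x^S}\big).$$
The mass of $\nu_x$ is at most $(24+2+12KN)\zeta/\gamma\le40KN\zeta/\gamma$. Lemma 1(ii) with slack $\gamma/2$ completes the proof. ∎

A more obvious approach to (ii) would keep $W_x$ within a factor $K$ of every $M_{x^S}$, giving the level $2k\varepsilon$. The floor would then be a maximum of flows and the ceiling a minimum of flows, and no flow need exist between them. This obstacle disappears if surplus probability can be discarded by aborting.

**Proposition 1.** In the setting of Theorem 2, let $\eta=16KN^2\delta_k/\gamma$. There is a mechanism $W$ within total variation distance $\eta$ of $M$ whose unprocessed transcript $Y$ satisfies
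$$W_x\Big\{\max_{x'\in\mathcal N(x)}|L_{x,x'}(Y)|>2k\varepsilon+\gamma\Big\}\le\eta$$
for every database and analyst. If $M$ has one round, then $W$ is a $(2k\varepsilon+\gamma,2\eta)$-DP repair.

*Proof.* See the Appendix. ∎

With several rounds, different neighbors can abort after different histories. Each neighbor aborts rarely, but by Lemma 2 a post-processing can pool all of these events. We show next that no other construction avoids this problem.

### B. Lower Bounding the Cost

**Theorem 3.** Fix $k$, $\varepsilon>0$, and $\gamma\in(0,k\varepsilon)$. There are $n_0$ and $\eta>0$ with the following property. For every $n\ge n_0$ and every $\delta>0$, some two-round $(\varepsilon,\delta)$-DP mechanism has neither a $(3k\varepsilon-\gamma,\eta)$-DP repair nor a $(2k\varepsilon-\gamma,\eta)$-PML repair.

*Proof.* Let $\beta\in(0,\varepsilon)$, let $J$ be a large integer, and let $p>2k$ be prime. We take $n=n_0=Jk$. For larger $n$, the mechanism ignores the extra records and we hold them fixed in the argument.

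**The mechanism.** Records lie in $\mathbb F_p^2$ and are arranged in $J$ blocks of length $k$. Let $\sigma(x)\in\mathbb F_p^k$ be the vector whose $l$th entry is the sum, over all blocks, of the first component of the $l$th record.

In the first round, the mechanism releases a uniform pair $\omega=(r,u)\in\mathbb F_p\times\mathbb F_p^k$, independent of the data. Given $\omega$, we use three definitions.

- A database $x$ is *generic* if $\sigma(x)-u$ has no zero entry.
- Two distinct records are at distance 2 if their difference is a multiple of $(1,r)$, and at distance 1 otherwise. Summing over positions gives a metric $d_r\ge d$ on databases.
- For $a\in(\mathbb F_p\setminus\{0\})^k$, the database $c+a_{(j)}$ is obtained from $c$ by adding $a_l(1,r)$ to the $l$th record of block $j$, for each $l\in[k]$.

In the second round, the analyst submits a database $c$, such a vector $a$, and a sign $b\in\{+1,-1\}$. If $\sigma(c)\ne u$, the answer is uniform on $[J]$. Otherwise, the answer is $j\in[J]$ with probability proportional to $\exp(b\beta g_j(x))$, where
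$$g_j(x)=\big(3k-d_r(x,c+a_{(j)})\big)_+ .$$

**Privacy.** Let $\sigma(c)=u$ and let $x$ be generic, so that $d(x,c)\ge k$. If $x$ agrees with $c$ on block $j$, that block contributes $2k$ to $d_r(x,c+a_{(j)})$, and the other blocks contribute at least $k$. Hence
$$x\text{ agrees with }c\text{ on block }j\ \Longrightarrow\ g_j(x)=0. \tag{9}$$
If any $g_j(x)$ is positive, then $d(x,c)<4k$. By (9), fewer than $4k$ of the $g_j(x)$ are positive. The normalizing constant therefore lies in $[J-4k,\ J+4ke^{3k\varepsilon}]$.

Fix neighbors $x,x'$. With probability at least $1-(2k+1)/p$ over $\omega$, both are generic and $d_r(x,x')=1$. For such $\omega$ and every query, the ratio of the answer probabilities is at most
$$e^\beta\,\frac{J+4ke^{3k\varepsilon}}{J-4k},$$
which is at most $e^\varepsilon$ for large $J$. Taking $p\ge(2k+1)/\delta$ gives $(\varepsilon,\delta)$-DP.

**The analysts.** Let $\mathcal T$ be the set of triples $(\omega,c,a)$ with $\sigma(c)=u$, and write $\langle f\rangle=|\mathcal X|^{-1}\sum_{\mathcal T}f$. For fixed $j\in[J]$ and $i\in\{1,2\}$, the map
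$$(\omega,c,a)\mapsto\big(\omega,\ c+(ia)_{(j)}\big)$$
is a bijection from $\mathcal T$ onto the pairs $(\omega,x)$ with $x$ generic.

For each $(x,i,j,b)$, consider the analyst who inverts this map and submits $(c,a,b)$ whenever $x$ is generic. This happens with probability $\mu=(1-1/p)^k\ge1/2$. Summing a function of $(\omega,c,a)$ over these $\omega$ and averaging over $x$ gives $\langle\cdot\rangle$.

Let $h_{b,j}$ be the transcript with first answer $\omega$, query $(c,a,b)$, and second answer $j$. Put
$$\pi(v)=\frac{e^{v\beta}}{J-1+e^{v\beta}}.$$
By (9), the answer $j$ has conditional probability $\pi(3kb)$ under $c+a_{(j)}$, and $\pi(kb)$ under $c+(2a)_{(j)}$.

**DP repairs.** Let $W$ be a $(\log s,\eta)$-DP repair. Apply Lemma 2 at $x=c+a_{(j)}$ with $x_h=c$, and average over $x$. For every $j$, we obtain
$$\langle W_c(h_{+1,j})\rangle\ge\frac{\mu\pi(3k)-2\eta}{s},\qquad \langle W_c(h_{-1,j})\rangle\le s\big(\mu\pi(-3k)+2\eta\big).$$
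If $W$ has additional second-round answers, we include them in the event for $j=1$. This does not change its probability under $M$.

Now sum over $j$. By (1), both left-hand sides sum to $\langle W_c(\omega)\rangle$, because the first answer is released before the sign is chosen. Therefore,
$$s^2\ge\frac{\pi(3k)-4\eta}{\pi(-3k)+4\eta}. \tag{10}$$

**PML repairs.** Let $W$ be a $(\log s,\eta)$-PML repair. Use the total variation bound at $x=c+a_{(1)}$, and use (3) at $x=c+(2a)_{(1)}$ with $x_h=c+a_{(1)}$. Averaging gives
$$\mu\pi(3k)-\eta\le\big\langle W_{c+a_{(1)}}(h_{+1,1})\big\rangle\le s\big(\mu\pi(k)+2\eta\big).$$
Therefore,
$$s\ge\frac{\pi(3k)-2\eta}{\pi(k)+4\eta}. \tag{11}$$

As $\eta\to0$ and then $J\to\infty$, the right-hand sides of (10) and (11) tend to $e^{6k\beta}$ and $e^{2k\beta}$. Neither depends on $p$. Choosing $\beta$ close to $\varepsilon$, then $J$ large, and then $\eta$ small proves the theorem. ∎

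It remains to show that the conditions on $\delta$ are necessary. For this, we use a mechanism that publishes a secret shared by a random group.

**Theorem 4.** Fix $k$, $\varepsilon>0$, and $c_0>0$. There is $\eta>0$ such that, for all $n\ge2k$ and all $\varepsilon'\in(0,\infty)$,

(i) some one-round $(\varepsilon,c_0n^{-k})$-DP mechanism has no $(\varepsilon',\eta)$-PML repair, and

(ii) some one-round $(\varepsilon,c_0n^{-2k})$-DP mechanism has no $(\varepsilon',\eta)$-DP repair.

*Proof.* Let $m=k$ in case (i) and $m=2k$ in case (ii). Let $p$ be a large integer.

**The mechanism.** Let $z$ assign a value $z_R\in[p]$ to every $m$-element set $R\subseteq[n]$. The *codeword* $c(z)$ is the database whose $i$th record lists the values $z_R$ with $i\in R$. Thus $\mathcal U=[p]^{\binom{n-1}{m-1}}$.

For each database $x$, fix a nearest codeword $c(z(x))$, and let $\Delta(x)$ be its distance from $x$. With probability $\alpha e^{-\varepsilon\Delta(x)}$, the mechanism draws $R$ uniformly and releases $(R,z(x)_R)$. Otherwise it releases $\bot$. The constant $\alpha\in(0,1/2]$ is chosen below.

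**Privacy.** For neighbors $x,x'$, we have $|\Delta(x)-\Delta(x')|\le1$. The probabilities of $\bot$ have ratio at most $2-e^{-\varepsilon}\le e^\varepsilon$. The probabilities of $(R,z(x)_R)$ have ratio at most $e^\varepsilon$ unless $z(x)_R\ne z(x')_R$.

In the latter case, the two codewords differ in every record of $R$. They differ in at most $2\Delta(x)+2$ records, so the fraction of such sets $R$ is at most $((2\Delta(x)+2)/n)^m$. Hence the mechanism satisfies $(\varepsilon,\delta)$-DP with
$$\delta=\alpha\, n^{-m}\max_{j\ge0}e^{-\varepsilon j}(2j+2)^m .$$
Choose $\alpha$, independently of $n$ and $p$, so that $\delta\le c_0n^{-m}$ in both cases. Put $\eta=\alpha/4$.

**No repair exists.** Suppose that $W$ is a repair, and let $s=e^{\varepsilon'}$. Obtain $x(z,R)$ from $c(z)$ by changing the entry $z_R$ to 1 in the first $m-k$ records of $R$. For every $z$,
$$\sum_RW_{x(z,R)}(R,z_R)\ge\frac{\alpha}{2s}. \tag{12}$$
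In case (i), this follows from the total variation bound, since $x(z,R)=c(z)$. In case (ii), it follows from (4) at $c(z)$.

Now fix $R$ and all entries of $z$ other than $z_R$. As $z_R$ varies, $x(z,R)$ stays within distance $k$ of the codeword with $z_R=1$. Applying (3) at that codeword gives
$$\sum_{z_R\in[p]}W_{x(z,R)}(R,z_R)\le2s.$$
Averaging (12) over a uniform $z$ now yields $\alpha/(2s)\le2s\binom nm/p$. This is false for large $p$. ∎

## V. Applications

The proof of Theorem 2 looks ahead to future rounds only when it constructs the superflows in (5). For mechanisms accounted with Rényi DP [13], these can be written in closed form. In this section, $k=1$.

### A. Repairs under Rényi Accounting

Fix $\lambda>0$ and a budget $\rho>0$. Each query is a channel $Q$ with a cost $\rho_Q\ge0$ such that
$$\sum_yQ_x(y)^{1+\lambda}Q_{x'}(y)^{-\lambda}\le e^{\lambda\rho_Q}$$
for all neighbors $x,x'$. The distributions $Q_x$ then have a common support, to which we restrict. The analyst chooses both channels and costs adaptively. The plain composition $M$ answers each query by sampling from $Q_x$, and refuses any query whose cost exceeds the unspent budget $b(h)$.

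Following Feldman and Zrnic [14], consider
$$E_{x,x'}(h)=M_x(h)\exp\Big(\lambda\Big[\log\frac{M_x(h)}{M_{x'}(h)}+b(h)-\varepsilon\Big]\Big). \tag{13}$$
The cost condition makes this a superflow. It is at least $M_x$ wherever $M_x>e^\varepsilon M_{x'}$. Hence (5) holds with $K=e^\varepsilon$ and $\delta_1=e^{\lambda(\rho-\varepsilon)}$.

With this choice, the DP repair needs $O(n^2)$ likelihood evaluations per possible answer in each round. The PML repair (6) becomes the following rejection sampler.

> **Algorithm 1** (PML repair under Rényi accounting)
>
> **Input:** a database $x$ and parameters $\lambda,\rho,\varepsilon$.
>
> Set $b\leftarrow\rho$, and set $L_i\leftarrow0$ for all $i\in[n]$. For each query $Q$ with $\rho_Q\le b$:
> 1. Set $b\leftarrow b-\rho_Q$.
> 2. Draw $y\sim Q_x$, and compute $L_i'=L_i+\log\big(Q_x(y)/Q_{x^{\{i\}}}(y)\big)$ for all $i$.
> 3. With probability $\big(1-\sum_ie^{\lambda(L_i'+b-\varepsilon)}\big)_+$, release $y$ and set $L_i\leftarrow L_i'$ for all $i$. Otherwise return to step 2.

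Only the accepted answers are released. The number of draws is kept secret.

### B. Advanced Composition and Gaussian Noise

**Theorem 5.** Let $\eta\in(0,1)$, $\gamma\in(0,1]$, and $\Gamma=\log\frac{4n}{\gamma\eta}$. Run Algorithm 1 with $\varepsilon=\rho+\Gamma/\lambda$.

(i) The algorithm is a $(2\varepsilon+\gamma,\eta)$-PML repair of the plain composition. In each round, it makes at most $1/(1-\eta/4)$ draws in expectation.

(ii) Suppose that there are $T$ rounds. Suppose also that each query either satisfies $\varepsilon_0$-DP or is a quantized Gaussian mechanism whose $\ell_2$-sensitivity is at most $\varepsilon_0$ times the noise standard deviation. Then, for suitable $\lambda$ and $\rho$, the envelope of every record under every product prior satisfies
$$\varepsilon_c(\eta)\le T\varepsilon_0^2+\varepsilon_0\sqrt{8T\log\frac{4n}{\gamma\eta}}+\gamma .$$

*Proof.* (i) With the superflows (13), we have $\zeta=n\delta_1=\gamma\eta/4$. The algorithm releases $y$ with probability proportional to $V_x(hqy)$, so the proof of Theorem 2(i) applies.

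At a reachable history $h$, a draw is accepted with probability
$$\sum_y\frac{V_x(hqy)}{M_x(h)}\ge\frac{V_x(h)}{M_x(h)}.$$
By (7), the expected number of draws in a given round is at most $\sum_hW_x(h)M_x(h)/V_x(h)\le1/(1-\zeta)$.

(ii) Both kinds of query satisfy the cost condition with $\rho_Q=(1+\lambda)\varepsilon_0^2/2$ for every $\lambda>0$ [15]. Apply (i) with $\rho=(1+\lambda)T\varepsilon_0^2/2$ and $\lambda=\sqrt{2\Gamma/(T\varepsilon_0^2)}$. ∎

For the mechanism of Example 1, take $\eta=\gamma=1/T$. The repair reduces the envelope from order $T^{1/3}$ to $O(T^{-1/6}\sqrt{\log T})$.

## VI. Other Related Works

For a fixed pair of databases, ADP implies a tail bound on the privacy loss [16], and Kifer et al. [17] studied a post-processing invariant form of that bound. Passing to all neighbors by a union bound costs a factor $n|\mathcal U|$. Theorem 2 has no dependence on $|\mathcal U|$. Saeidian [18] studied the envelope of a single Gaussian release of an unbounded secret under a fixed prior.

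The closest earlier results convert approximate local randomizers into pure ones [19]–[21]. For one record and one round, the factor 2 comes from clipping against a reference distribution [21, Lemma 3.7], and our references $x^S$ build on that idea. Bun, Nelson, and Stemmer [19] also showed that composed randomized response can be slightly modified to obey an advanced composition bound with pure privacy. In the central model, purification [22] requires $\delta$ to be exponentially small in the dimension of the output. A repair retains a small failure probability, and needs only polynomially small $\delta$.

Several of our tools have antecedents. Backward induction over analysts, for one pair of databases, is used in work on concurrent composition [10], [11]. Fitting a martingale between a supermartingale and a submartingale is familiar from markets with transaction costs [12]. The pooling in Lemma 2 is related to the mixing argument in [7, App. B] and to Bayesian persuasion [23]. The distance-dependent release in Theorem 4 is in the spirit of propose-test-release [24].

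## VII. Conclusions and Future Work

We determined the cost of giving an interactive ADP mechanism a failure probability that covers all individuals and survives post-processing. The cost is a factor of 2 in $\varepsilon$ for PML and a factor of 3 for the two-sided privacy loss. The corresponding conditions $\delta=o(1/n)$ and $\delta=o(1/n^2)$ are necessary. Since only ADP mechanisms can be repaired, the envelope and ADP describe the same mechanisms when $\delta$ is negligible, up to these factors and a negligible change in total variation.

The factors are optimal in the worst case, and structured mechanisms such as Gaussian compositions may admit smaller ones. We have not optimized the dependence on $\gamma$ in Theorem 2. It also remains open whether the two-sided repair can be sampled efficiently when the answer alphabet is exponentially large.

## Appendix: Proof of Proposition 1

We use $\zeta$, $\tau$, $A_v$, $B_v$, and $D_v$ from the proof of Theorem 2. On transcripts, let $H_x$ be $M_x$ clipped to the interval
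$$\Big[K^{-1}\max_{S\in\mathcal S}A_{x^S},\ \ K\min_{S\in\mathcal S}B_{x^S}\Big],$$
which is nonempty by (8). By (5), $|H_x-M_x|\le D_x$. Also, $0\le H_x\le B_x$.

Since $B_x$ is a superflow with $B_x(\varnothing)\le\tau$, it is dominated by a flow with initial value $\tau$: in each round, assign the surplus to an arbitrary answer. In the last round, lower this flow to $H_x$ and assign the remainder to a new answer $\bot$. Divide by $\tau$ to obtain $W_x$.

On transcripts without $\bot$, we have $W_x=H_x/\tau\ge(M_x-D_x)/\tau$. Hence the total variation distance from $M_x$ is at most $4\zeta$, and so is the probability of ending in $\bot$.

Let $x'\in\mathcal N(x)$ and $w=x^S=(x')^S$. By (5),
$$H_{x'}\le KB_w\le K^2(H_x+2D_x+D_w),\qquad K^2H_{x'}\ge KA_w\ge H_x-2D_x-KD_w.$$
So on transcripts without $\bot$, both hypotheses of Lemma 1 hold with $s=K^2$ and
$$\nu_x=2D_x+K\sum_{S\in\mathcal S}D_{x^S}.$$
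This function has mass at most $6KN\zeta$. As in the proof of Lemma 1(ii), the failure probability of the unprocessed transcript is at most $12KN\zeta/\gamma+4\zeta\le\eta$.

If there is one round, each analyst has only one transcript ending in $\bot$. Its probability is at most $4\zeta$ under every database. Setting $\nu_x=4\zeta$ on this transcript makes the hypotheses of Lemma 1 hold everywhere. The closed failure probability is then at most $20KN\zeta/\gamma\le2\eta$. ∎
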